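\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\model}{\mathcal{M}}
\newcommand{\pow}{\mathrm{pow}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Sets}{\mathcal{S}}
\newcommand{\Fam}{\mathcal{F}}
\newcommand{\TLQS}{\ensuremath{3\mathit{LQS}}}
\newcommand{\TLQSR}{\ensuremath{3\mathit{LQS}^{R}}}
\newcommand{\Land}{\ensuremath{3\mathit{LQS}^{\wedge}}}
\newcommand{\Lor}{\ensuremath{3\mathit{LQS}^{\vee}}}

\begin{document}

\title{On small models for a 3-level quantified syllogistic:
a short proof for conjunctive linking and a counterexample for
disjunctive linking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the syllogistic $\TLQSR$ of Cantone and Nicolosi Asmundo, individual
quantifiers lying in the scope of set quantifiers must be linked to the
quantified sets. The linking condition is printed with a disjunction in
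their 2013 paper, and with a conjunction in their papers on extensions of
the language. For the conjunctive condition we give a short proof of the
small model property, and hence of decidability, which also yields the
original size bound. For the disjunctive condition we show that the
theorem is false: some satisfiable formulae have no finite model, and
satisfiability is undecidable. Under that condition the theorem survives
if all set prefixes, or all nested individual prefixes, have length one,
and satisfiability for the sublanguages $(\TLQSR)^h$ is still
\textsf{NP}-complete.
\end{abstract}

\section{Introduction}

\emph{Computable set theory} asks which classes of set-theoretic formulae,
or \emph{syllogistics}, admit a satisfiability test; see
\cite{CFO89,COO01}. In a stratified syllogistic, individuals, sets of
individuals, and collections of such sets are denoted by variables of
separate sorts. Ferro and Omodeo \cite{FO78} decided a quantifier-free
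language with two sorts. Cantone and Cutello \cite{CC93} decided one with
three sorts and with singleton, powerset, and general union.

Cantone and Nicolosi Asmundo \cite{CN3} considered a three-sorted language
with quantifiers, called $\TLQSR$. Their main theorem (Theorem~1 and
Corollary~1 of \cite{CN3}) asserts that it has a small model property and
is therefore decidable. The language is defined by a \emph{linking
condition} on individual quantifiers occurring under a prefix
$(\forall Z_1)\ldots(\forall Z_m)$. As printed in \cite{CN3}, the
condition confines them to $Z_1\cup\dots\cup Z_m$. In their work on a
fourth sort \cite{CN4} and on finite enumerations \cite{CNT}, the same
authors confine them to $Z_1\cap\dots\cap Z_m$, and present the resulting
languages as extensions of $\TLQSR$. We write $\Lor$ for the first version
of $\TLQSR$ and $\Land$ for the second, which is presumably the intended
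one.

\emph{As printed, that is, for $\Lor$, the theorem is false}, so no proof
of that statement can be given. We refute both the small model property
and decidability; to our knowledge this has not been noted before. For
$\Land$ we prove the whole theorem, including the size bound of
\cite{CN3}, by a short argument that uses no outside result.

The earlier arguments \cite{CN3,CNT} first put the formula in normal form
and intersect the sets of a model with a finite universe $D^*$. They then
compare the two interpretations on each kind of atom. This takes lemmas
commuting the construction with changes of assignment, and substitutions
of free for bound set variables. We instead stay inside the given model
and only shrink the ranges of the quantifiers: individuals range over
$D^*$, and sets over a family containing one representative for each
subset of $D^*$. No variable changes its value, so the one thing to check
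is that false universal statements keep a counterexample. The structure
obtained is isomorphic to an interpretation over $D^*$. Normal forms,
substitutions, and commutation lemmas are not needed.

Several ingredients are borrowed. The assignment that comes out of our
isomorphism is the relativized interpretation of \cite{CN3}, and the
two-case use of the linking condition is that of \cite{CN3,CNT}.
Lemma~\ref{le:restrict} adapts the Tarski--Vaught test \cite{TV57} and
Mostowski's collapse \cite{Mos49}. Choosing $D^*$ by Venn regions is the
classical method for monadic logic with equality \cite{Low15,BGG97}. The
undecidability proof is a reduction from the domino problem \cite{Ber66};
Knudstorp \cite{Knu25} has encoded tilings in a powerset for a different
purpose, the undecidability of modal logics.

\smallskip

Section~\ref{language} defines the two languages, and
Section~\ref{machinery} proves the only lemma we need.
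Section~\ref{satisfiability} establishes the small model property for
$\Land$. Section~\ref{expressiveness}, on which that proof does not
depend, contains the negative results on $\Lor$ and the cases that can be
saved. Section~\ref{conclusions} concludes.

\section{The languages $\Land$ and $\Lor$}\label{language}

\subsection{The unrestricted language $\TLQS$}

\subsubsection{Syntax.}
As in \cite{CN3}, there are \emph{individual} variables $x,y,z,\ldots$,
\emph{set} variables $X,Y,Z,\ldots$, and \emph{collection} variables
$A,B,\ldots$. A formula is a propositional combination of the following
\emph{atoms}:
\begin{itemize}
\item level 0: $x=y$ and $x\in X$;
\item level 1: $X=Y$, $X\in A$, and
$(\forall z_1)\ldots(\forall z_n)\varphi_0$, whose \emph{matrix}
$\varphi_0$ is a propositional combination of atoms of level 0;
\item level 2: $(\forall Z_1)\ldots(\forall Z_m)\varphi_1$, whose matrix
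$\varphi_1$ is a propositional combination of atoms of levels 0 and 1.
\end{itemize}
We abbreviate the prefixes to $(\forall\bar z)$ and $(\forall\bar Z)$. An
occurrence of an atom is \emph{outermost} if it lies inside no other atom.
A quantified atom of level 1 inside an atom of level 2 is \emph{nested}.
Bound variables are always understood to be renamed so that no variable is
quantified twice, or is both free and bound.

For a formula $\psi$, let $\W_0$ and $\W_1$ be the sets of its individual
and set variables, free or bound. Let $m_\psi$ be the greatest length of a
set prefix in $\psi$, and $n_\psi$ the greatest length of the prefix of a
nested atom. Each is taken to be $1$ if there is no such prefix.

\subsubsection{Semantics.}
An \emph{interpretation} $\model=(D,M)$ has a nonempty \emph{universe}
$D$, possibly infinite, and assigns values $Mx\in D$, $MX\subseteq D$, and
$MA\subseteq\pow(D)$ to the variables. The symbols $=$ and $\in$ and the
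connectives have their usual meaning. Individual quantifiers range over
$D$, and set quantifiers over the powerset $\pow(D)$. A \emph{model} of
$\psi$ is an interpretation making $\psi$ true, and its \emph{size} is
$|D|$. We write $\model[\bar Z/\bar U]$ for $\model$ with the variables
$\bar Z$ reassigned to $\bar U$. A \emph{counterexample} to a quantified
atom is a tuple of values for its prefix that makes its matrix false.

\subsection{Characterizing $\Land$ and $\Lor$}

A formula belongs to $\Land$ if, whenever an atom
$(\forall z_1)\ldots(\forall z_n)\varphi_0$ is nested in one of its atoms
$(\forall Z_1)\ldots(\forall Z_m)\varphi_1$, the implication
\begin{equation}\label{eq:and}
\neg\varphi_0\rightarrow\bigwedge_{i=1}^n\bigwedge_{j=1}^m z_i\in Z_j
\end{equation}
is true in all interpretations. This is the condition of
\cite[Section~2.1]{CNT}. The language $\Lor$ is defined in the same way
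from the condition printed in \cite[Section~2.2]{CN3}, namely
\begin{equation}\label{eq:or}
\neg\varphi_0\rightarrow\bigwedge_{i=1}^n\bigvee_{j=1}^m z_i\in Z_j\,.
\end{equation}
The two conditions agree for $m=1$. In particular, the difference does not
affect the set-theoretic examples in \cite[Sections~5.1--5.3]{CN3}, whose
set prefixes all have length one.

\section{Restricting the ranges of quantifiers}\label{machinery}

Call a model $\model$ of $\psi$ \emph{witnessing} if, whenever an
outermost quantified atom of $\psi$ is false in $\model$, so is its
matrix. Any model can be made witnessing: for each such atom, assign a
counterexample to the variables of its prefix. Nothing else is disturbed,
since these variables occur only in that atom, where they are bound.

Given $D^*\subseteq D$, the \emph{trace} of a set $U\subseteq D$ is
$U\cap D^*$.

\begin{lemma}\label{le:restrict}
Let $\model=(D,M)$ be a witnessing model of a $\TLQS$-formula $\psi$. Let
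$\emptyset\neq D^*\subseteq D$ contain $Mx$ for all $x\in\W_0$, and let
$\Fam\subseteq\pow(D)$ contain $MX$ for all $X\in\W_1$. Suppose that
\begin{itemize}
\item[(a)] every subset of $D^*$ is the trace of exactly one member of
$\Fam$;
\item[(b)] for every atom $(\forall\bar Z)\varphi_1$ of $\psi$ and every
tuple $\bar U$ from $\Fam$, restricting the individual quantifiers to
$D^*$ does not change the truth value of $\varphi_1$ in
$\model[\bar Z/\bar U]$.
\end{itemize}
Then $\psi$ has a model with universe $D^*$.
\end{lemma}

\begin{proof}
Evaluate $\psi$ in $\model$ with individual quantifiers restricted to
$D^*$ and set quantifiers restricted to $\Fam$. Consider an outermost
quantified atom. On tuples from the restricted range its matrix keeps its
truth value, trivially at level 1 and by (b) at level 2. So if the atom
was true, it stays true. If it was false, it stays false, because the
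counterexample supplied by $M$ lies in the restricted range. Hence $\psi$
holds in the two-sorted structure $(D^*,\Fam)$, in which each $A$ is read
as the unary predicate $MA\cap\Fam$.

For the variables of $\psi$, put
\[
M^*x=Mx,\qquad M^*X=MX\cap D^*,\qquad
M^*A=\{U\cap D^*:U\in MA\cap\Fam\}.
\]
By (a), taking traces is a bijection from $\Fam$ to $\pow(D^*)$. It does
not affect membership of points of $D^*$, and it carries $MX$ to $M^*X$
and $MA\cap\Fam$ onto $M^*A$. Together with the identity on $D^*$ it is
thus an isomorphism, and so $(D^*,M^*)\models\psi$. \qed
\end{proof}

\section{The satisfiability problem for $\Land$-formulae}
\label{satisfiability}

Fix a witnessing model $\model=(D,M)$ of a formula $\psi$, and put
$\Sets=\{MX:X\in\W_1\}$.

\subsection{Construction of the universe $D^*$}\label{universe}

The members of $\Sets$ and the singletons $\{Mx\}$, for $x\in\W_0$, cut
$D$ into nonempty Venn regions, which we call \emph{cells}. Form $D^*$ by
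taking $\min(n_\psi,|C|)$ points from each cell $C$. Apart from the
singletons $\{Mx\}$ there are at most $2^{|\W_1|}$ cells, so
\begin{equation}\label{eq:bound}
|D^*|\leq|\W_0|+n_\psi\,2^{|\W_1|}.
\end{equation}
This set has three properties:
\begin{itemize}
\item[(D1)] it is nonempty and contains $Mx$ for all $x\in\W_0$;
\item[(D2)] distinct members of $\Sets$ have distinct traces;
\item[(D3)] if an atom nested under $(\forall\bar Z)$ is false in
$\model[\bar Z/\bar U]$, where $\bar U$ is a tuple from $\Sets$, then it
has a counterexample in $D^*$.
\end{itemize}
The first two hold because $D^*$ meets every cell. For (D3), take any
counterexample. It has at most $\min(n_\psi,|C|)$ distinct entries in each
cell $C$; move these injectively into $C\cap D^*$. This preserves the cell
of each entry and the equalities and inequalities between entries, hence
the truth value of every atom of the matrix.

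\subsection{The small model property}

\begin{theorem}\label{th:main}
Let $\model$ be a witnessing model of a $\Land$-formula $\psi$, and let
$D^*\subseteq D$ satisfy (D1)--(D3). Then $\psi$ has a model with universe
$D^*$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{le:restrict} to
\begin{equation}\label{eq:family}
\Fam=\Sets\cup\{U\subseteq D^*: U\text{ is not the trace of a member of }
\Sets\}.
\end{equation}
Condition (a) follows from (D2). For (b), let $\bar U$ be a tuple from
$\Fam$. A nested atom true in $\model[\bar Z/\bar U]$ stays true on
restriction to $D^*$, so it is enough to show that a false one has a
counterexample in $D^*$. If every $U_j$ is in $\Sets$, this is (D3).
Otherwise some $U_j$ is a subset of $D^*$, and by (\ref{eq:and}) every
counterexample lies in that $U_j$. \qed
\end{proof}

\begin{corollary}\label{co:main}
Every satisfiable $\Land$-formula $\psi$ has a model of size at most
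$|\W_0|+n_\psi2^{|\W_1|}$. Hence satisfiability of $\Land$-formulae is
decidable.
\end{corollary}

\begin{proof}
The bound follows from Theorem~\ref{th:main} and (\ref{eq:bound}). Up to
isomorphism, the variables of $\psi$ have finitely many interpretations
within this bound, and these can be listed and tested. \qed
\end{proof}

This completes the proof of the main result. Other choices of $D^*$ give
the more specific statements of \cite{CN3,CNT}.

\begin{remark}[The original bound]\label{re:bound}
Following \cite{CN3}, one can secure (D1)--(D3) point by point. Assume
$\W_1\neq\emptyset$, since otherwise the points $Mx$ suffice. Start with
the points $Mx$. While two members of $\Sets$ have the same trace, add a
point of their symmetric difference. Each addition increases the number of
traces, so there are at most $|\Sets|-1$ of them (cf.\ \cite{CF95}). Next
add one counterexample for each instance of (D3), and finally an arbitrary
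point if the set is still empty. If $\psi$ has $q$ nested atoms, then
\begin{equation}\label{eq:oldbound}
|D^*|\leq\max\bigl\{1,\;|\W_0|+|\W_1|-1+q\,n_\psi|\W_1|^{m_\psi}\bigr\}.
\end{equation}
Apart from the provision for nonemptiness, this is bound (2) of
\cite{CN3}. In the normalized conjunctions considered there, all outermost
quantified atoms are conjuncts, so every model is witnessing. Moreover,
for the family (\ref{eq:family}), our $M^*$ agrees on the variables of
$\psi$ with the relativized interpretation of \cite[Definition~2]{CN3}.
Thus we have also proved Theorem~1 of \cite{CN3} under
condition~(\ref{eq:and}).
\end{remark}

\begin{remark}[Finite enumerations]
The language of \cite{CNT} adds to $\Land$ the level 0 atoms
$\{x_1,\ldots,x_k\}=X$ and $\{x_1,\ldots,x_k\}\in A$. Suppose $k\leq l$
throughout $\psi$. Choose $D^*$ as in Remark~\ref{re:bound}, and include
in it also $\min(l+1,|S|)$ points of each $S\in\Sets$. A member of $\Sets$
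whose trace has at most $l$ points then equals its trace. So every subset
of $D^*$ with at most $l$ points belongs to $\Fam$ and is fixed by the
isomorphism of Lemma~\ref{le:restrict}, which therefore preserves the new
atoms. The proof of Theorem~\ref{th:main} is unchanged, and gives the
small model property for this language too.
\end{remark}

\section{Expressiveness of the language $\Lor$}\label{expressiveness}

Under (\ref{eq:or}) the last sentence of the proof of
Theorem~\ref{th:main} fails, because a counterexample may lie in another
member of the tuple. The same difficulty arises in the case $k<m$ of
\cite[Lemma~4(ii)]{CN3}. The linking condition is invoked there with a
disjunction over $j=k+1,\ldots,m$ only, which follows from (\ref{eq:and})
but not from (\ref{eq:or}). We now show that the gap cannot be filled.

\subsection{A formula with only infinite models}

The atom
\[
\nu\;\equiv\;(\forall z_1)(\forall z_2)
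\Bigl(\bigwedge_{i=1}^2(z_i\in Z_2\wedge z_i\notin Z_1)
\rightarrow z_1=z_2\Bigr)
\]
says that $|Z_2\setminus Z_1|\leq1$. Its counterexamples lie in $Z_2$, so
it satisfies (\ref{eq:or}) under the prefix $(\forall Z_1)(\forall Z_2)$.

\begin{theorem}\label{th:infinite}
The $\Lor$-formula
\[
Y\in A\;\wedge\;X\notin A\;\wedge\;
(\forall Z_1)(\forall Z_2)\bigl((Z_1\in A\wedge\nu)\rightarrow
Z_2\in A\bigr)
\]
is satisfiable and has no finite model.
\end{theorem}

\begin{proof}
For a model, take $D=MX=\mathbb{N}$ and $MY=\emptyset$, and let $MA$
consist of the finite subsets of $\mathbb{N}$. Now consider any model.
Taking $Z_1=MY$ and $Z_2=\emptyset$ gives $\emptyset\in MA$. Adding one
point at a time, we find that every finite subset of $D$ is in $MA$. Hence
$MX$ is infinite. \qed
\end{proof}

This formula is a normalized conjunction in the sense of \cite{CN3}, so it
contradicts both Theorem~1 and Corollary~1 of that paper as printed.

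\subsection{Formalization of the domino problem}

A \emph{domino system} is a finite nonempty set $T$ with relations
$R_1,R_2\subseteq T\times T$. A \emph{tiling} is a map
$\tau:\mathbb{N}^2\to T$ such that $(\tau(i,j),\tau(i+1,j))\in R_1$ and
$(\tau(i,j),\tau(i,j+1))\in R_2$ for all $i,j\geq0$. By Berger's theorem
\cite{Ber66}, in its standard form for the quadrant (see \cite{BGG97}),
it is undecidable whether a given domino system has a tiling.

\begin{theorem}\label{th:undecidable}
Satisfiability is undecidable for $\Lor$-formulae, even when all
quantifier prefixes have length at most two.
\end{theorem}

\begin{proof}
For $k=1,2$, let $\sigma_k$ be the formula
\[
\nu\wedge Z_1\neq Z_2\wedge(\forall z)(z\in Z_1\rightarrow z\in Z_2)
\wedge(\forall z)\bigl(z\in Z_2\rightarrow(z\in Z_1\vee z\in X_k)\bigr).
\]
It says that $Z_2$ is obtained from $Z_1$ by adding one new point, which
belongs to $X_k$. Its three quantified atoms satisfy (\ref{eq:or}). Given
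a domino system, form the conjunction of
\begin{itemize}
\item[(i)] $(\forall z)\bigl(z\notin Y\wedge(z\notin X_1\vee
z\notin X_2)\bigr)$;
\item[(ii)] $\bigl(\bigvee_{t\in T}Y\in A_t\bigr)\wedge
\bigwedge_{t\in T}(X_1\notin A_t\wedge X_2\notin A_t)$;
\item[(iii)] $(\forall Z)(Z\notin A_t\vee Z\notin A_{t'})$, for all
distinct $t,t'\in T$;
\item[(iv)] $(\forall Z_1)(\forall Z_2)\bigl((Z_1\in A_t\wedge\sigma_k)
\rightarrow\bigvee_{t':(t,t')\in R_k}Z_2\in A_{t'}\bigr)$, for all
$t\in T$ and $k=1,2$,
\end{itemize}
where an empty disjunction stands for $Y\neq Y$. This is a $\Lor$-formula,
and we claim that it is satisfiable exactly when a tiling exists.

Given a tiling $\tau$, let $D$ be the disjoint union of two infinite sets
$MX_1$ and $MX_2$, and put $MY=\emptyset$. Let $MA_t$ consist of the
finite $U\subseteq D$ with $\tau(|U\cap MX_1|,|U\cap MX_2|)=t$. Then
(i)--(iv) hold.

Conversely, take a model. By (i), $MY$ is empty and $MX_1$, $MX_2$ are
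disjoint. By (ii), (iv), and induction, every finite subset of
$MX_1\cup MX_2$ lies in some $MA_t$, and $t$ is unique by (iii). In view
of (ii), both $MX_1$ and $MX_2$ are therefore infinite. Choose distinct
$a_1,a_2,\ldots\in MX_1$ and distinct $b_1,b_2,\ldots\in MX_2$, and let
$\tau(i,j)$ be the $t$ for which
$\{a_1,\ldots,a_i,b_1,\ldots,b_j\}\in MA_t$. By (iv), $\tau$ is a tiling.
\qed
\end{proof}

\subsection{Decidable sublanguages of $\Lor$}

Neither prefix length in these two theorems can be lowered.

\begin{theorem}\label{th:prefix}
Let $m,n\geq1$, and consider the $\Lor$-formulae $\psi$ with
$m_\psi\leq m$ and $n_\psi\leq n$. If $m=1$ or $n=1$, every satisfiable
formula of this class has a model within the bound (\ref{eq:bound}), and
satisfiability is decidable. Otherwise the class lacks the finite model
property, and satisfiability is undecidable.
\end{theorem}

\begin{proof}
The case $m=1$ is contained in Corollary~\ref{co:main}, and the case
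$m,n\geq2$ in Theorems~\ref{th:infinite} and~\ref{th:undecidable}. If
$n=1$, the set $D^*$ of Section~\ref{universe} has exactly one point in
each cell. Apply Lemma~\ref{le:restrict} with $\Fam$ the family of all
unions of cells. Condition (a) is clear. For $\bar U$ from $\Fam$, the
counterexamples to a nested atom $(\forall z)\varphi_0$ in
$\model[\bar Z/\bar U]$ form a union of cells, which meets $D^*$ unless it
is empty. This gives (b). \qed
\end{proof}

The complexity result of \cite{CN3} is derived there from the small model
theorem, so it also needs a new justification under (\ref{eq:or}). Fix
$h\geq2$. The language $(\TLQSR)^h$ of \cite{CN3} consists of the
$\Lor$-formulae that are conjunctions of
\begin{enumerate}
\item $(\forall z)(z\in X_U)$;
\item $(\forall Z)\bigl(Z\in A_\pi\leftrightarrow
(\forall z_1)\ldots(\forall z_h)(\bigwedge_i z_i\in Z\rightarrow
\bigvee_{i<j}z_i=z_j)\bigr)$, which makes $A_\pi$ the collection of the
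sets with fewer than $h$ points;
\item $(\forall Z)(Z\in A\rightarrow Z\in A_\pi)$, for every collection
variable $A$ of the formula;
\item a formula $\chi$ whose prefixes have length at most $h$ and whose
level 2 atoms have the form
$(\forall\bar Z)\bigl((\bigwedge_j Z_j\in A_\pi)\rightarrow
\varphi_1\bigr)$.
\end{enumerate}

\begin{theorem}
For each fixed $h\geq2$, satisfiability of $(\TLQSR)^h$-formulae, defined
with condition (\ref{eq:or}), is \textsf{NP}-complete.
\end{theorem}

\begin{proof}
For hardness, obtain $\chi$ from a propositional formula by replacing each
letter $p$ with $x\in X_p$.

For membership, let $\model$ be a witnessing model of a
$(\TLQSR)^h$-formula $\psi$. Choose $D^*$ as in Remark~\ref{re:bound}, and
add all points of those members of $\Sets$ that have fewer than $h$
points. By (\ref{eq:oldbound}), $|D^*|$ is polynomial in the length of
$\psi$. Define $\Fam$ by (\ref{eq:family}). Condition (a) of
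Lemma~\ref{le:restrict} holds as in Theorem~\ref{th:main}, and so does (b)
for conjuncts 2 and 3, which belong to $\Land$.

Consider a level 2 atom of $\chi$ and a tuple $\bar U$ from $\Fam$. If
some $U_j\notin MA_\pi$, the matrix is true whatever the range of the
individual quantifiers. Otherwise each $U_j$ has fewer than $h$ points,
and so is a subset of $D^*$, whether or not it is in $\Sets$. By
(\ref{eq:or}), all counterexamples to the nested atoms then lie in $D^*$.
Thus (b) holds, and $\psi$ has a model with universe $D^*$.

It therefore suffices to guess a universe of polynomial size and an
assignment in which $X_U$ is the universe, $A_\pi$ is the collection of
all sets with fewer than $h$ points, and the other collections are subsets
of $A_\pi$. Such a guess has polynomial length and satisfies conjuncts
1--3. Finally, $\chi$ can be evaluated in polynomial time, since its
prefixes have length at most $h$ and its set quantifiers need only run
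through $A_\pi$. \qed
\end{proof}

\section{Conclusions and future work}\label{conclusions}

With conjunctive linking, the small model theorem of Cantone and Nicolosi
Asmundo follows by restricting the ranges of the quantifiers and applying
one isomorphism. With disjunctive linking, two set quantifiers and two
nested individual quantifiers can describe the addition of a point to a
set. This is enough to force infinite models and to make satisfiability
undecidable.

We have not determined the exact complexity of satisfiability for $\Land$.
Nor have we treated the four-sorted language of \cite{CN4}, where
collections are quantified too and would need representatives of their
own.

\end{document}
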